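# COUPLINGS AS PROGRAMS: DESIGNED COUPLINGS MAKE LEAST-SQUARES FLOW MATCHING UNIVERSAL ON NOISE-PADDED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much can flow matching gain from the choice of coupling alone? We answer this up to polynomial factors for one learner: clipped least squares on fixed linear and periodic features, with straight paths, a standard Gaussian source, and data padded by independent Gaussian coordinates. If a law on $[-1,1]^k$ is within $W_2$ distance $\Delta$ of the output of a Boolean circuit of size $N\ge k$, then some coupling with exact marginals gives this learner error $O(\sqrt k\log N\,(\Delta+1/N))$. The dimension, feature count, sample size and Euler budget are polynomial in $N$, and exact integration is also covered. A converse shows that the targets attainable with polynomial resources are exactly those approximately sampled by polynomial-size circuits. Symmetric couplings lack this power. For a linear-code target, every coupling that respects the code's symmetries, including independence and optimal transport, leaves squared error at least $k/20$ at the population fit. Our coupling is built from the circuit, and samples cannot replace that knowledge if pseudorandom functions exist. The polynomials are large, so the results describe what coupling design can do in principle.

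## 1 INTRODUCTION

In flow matching, a coupling decides which noise point is joined to which data point, and a velocity field is fitted to the resulting segments (Lipman et al., 2023; Liu et al., 2023). Anonymous (2026) proposed fixing the endpoint laws, model, estimator and sampler, and minimizing generation risk over all couplings. For Gaussian endpoints and scalar linear fields, that oracle improves the constant in a $1/n$ rate. We study its reach for general targets: *which distributions can one fixed least-squares learner be made to generate, if only the coupling is ours to choose?*

After padding the data with independent noise, the answer is every efficiently samplable distribution on a cube. A coupling can store the intermediate values of a sampling circuit in the low-order digits of the padding. The padded target reveals nothing about them beyond the data. Along the straight paths, however, they become readable one after another. Regression then learns each gate from its parents, and the learned ODE runs the circuit on fresh noise.

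There are three results. First, the coupling oracle is bounded above and below by the accuracy of the best sampling circuits of polynomially related sizes (Theorem 1). The learner depends only on the data dimension and a size parameter. Second, the successful coupling must sometimes break the symmetry of its marginals. On a linear-code target, independence and optimal transport fail at the population level, even for models with interactions of order proportional to the data dimension (Theorem 6). Third, a standard cryptographic argument shows that such couplings cannot in general be computed efficiently from samples (Proposition 7).

**Relation to prior work.** Couplings have been chosen by transport cost (Pooladian et al., 2023; Tong et al., 2024), by prediction error (Lin et al., 2025), and by a teacher model (Liu et al., 2023; Berthelot et al., 2026). Höppe et al. (2026) show that closed-form empirical flows are poor teachers in high dimension. The oracle of Anonymous (2026) and the equivalence classes of Zhang & Zheng (2026) concern estimation and gradient variance. Here the coupling determines which laws can be generated at all.

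The closest results are in supervised learning. Teaching a circuit gate by gate goes back to Rivest & Sloan (1988). Wies et al. (2023) and Malach (2024) show that chain-of-thought supervision makes simple autoregressive learners universal. We borrow that idea, but their intermediate values are appended to the training data. In flow matching both endpoint laws are prescribed, and each example has a single velocity that is constant in time. Liu (2025) simulates counter machines with a hand-built diffusion drift. Our field has to minimize the training objective.

Padding is familiar from augmented flows (Huang et al., 2020), and high-frequency coordinate features from Kingma et al. (2021). We use the fact that sinusoidal fields preserve Poisson kernels (Ott & Antonsen, 2008). Density modulations that appear at chosen times under free motion are known from plasma echoes (Gould et al., 1967). Our lower bound follows the general principle that symmetry limits learning (Abbe & Boix-Adserà, 2022).

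## 2 A FIXED LEARNER AND THE COMPLEXITY OF A TARGET

Let $\nu$ be a law on $[-1,1]^k$, and write $\gamma_d=\mathcal N(0,I_d)$. The source is $\gamma_d$ and the padded target is $\bar\nu=\nu\otimes\gamma_{d-k}$. For $\pi\in\Pi(\gamma_d,\bar\nu)$ and an independent $t\sim\mathrm{Unif}[0,1]$, put

$$X_t=(1-t)X_0+tX_1,\qquad U=X_1-X_0,\qquad \mathcal L_\pi(v)=\mathbb E|v(X_t,t)-U|^2 .$$

We split $X_t=(Y_t,Z_t)$ into data and padding.

**Circuits.** A circuit of size $N$ has wires $g_1,\dots,g_N\in\{\pm1\}$. Each wire is either an input, meaning a fresh fair sign, or a Boolean function of two earlier wires. The output is $Hg$, where each row of $H\in\mathbb R^{k\times N}$ has $\ell^1$ norm at most one. Signed binary expansions are readouts of this form. Define

$$\Delta_N(\nu)=\min_{\text{circuits of size }N}W_2\big(\mathrm{Law}(Hg),\nu\big).\tag{1}$$

**Features.** Given $N\ge k$ and an absolute integer $c$ fixed in Theorem 1, set

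$$m=N^{50},\quad d=k+N+Nm,\quad B=2m,\quad L=4N^c,\quad \lambda=2\pi L^3,\quad A=\log N.\tag{2}$$

Let $h(z)=\mathrm{clip}_{[-1,1]}\big(L\cos(2\pi L^2z)\big)$, a Lipschitz square wave. The feature vector $\Phi(x)$ lists $x_1,\dots,x_d$ and

$$\cos(\lambda\langle q,x\rangle)\prod_{i\in S}h(x_i),\qquad \sin(\lambda\langle q,x\rangle)\prod_{i\in S}h(x_i),\qquad |S|+\|q\|_1\le5,\tag{3}$$

for $S\subseteq\{1,\dots,d\}$ and $q\in\mathbb Z^d$. We keep one of each pair $\pm q$ and omit the sine when $q=0$. There are $O(d^5)$ features, and they treat all coordinates alike.

**Training and sampling.** Divide $[0,1]$ into $B$ equal bins $I_b$, and let $v(x,t)=W_b\Phi(x)$ for $t\in I_b$. Fit the matrices $W_b$ by minimum-norm ordinary least squares on $n$ independent triples $(t,X_t,U)$, and clip their entries to $[-L,L]$. To sample, clip each velocity coordinate to $[-A,A]$ and take $K$ equal Euler steps from $\gamma_d$. The value $K=\infty$ means exact integration. With $\widehat\nu$ the generated law on $\mathbb R^d$, the risk is

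$$\mathfrak R_{n,K}(\pi)=\mathbb E_{\rm train}W_2^2(\widehat\nu,\bar\nu).$$

## 3 THE COUPLING ORACLE IS GOVERNED BY CIRCUIT SIZE

**Theorem 1 (Universality of coupling design).** *There are absolute positive integers $c,C,N_0$ such that the following holds for every $N\ge\max(k,N_0)$ and every law $\nu$ on $[-1,1]^k$.*

*(i) There is $\pi_\star\in\Pi(\gamma_d,\bar\nu)$ such that, for all $n\ge N^c$ and all $K\ge N^c$, including $K=\infty$,*

$$\mathfrak R_{n,K}(\pi_\star)^{1/2}\le C\sqrt k\,\log N\,\Big(\Delta_N(\nu)+\frac1N\Big).\tag{4}$$

*Under $\pi_\star$, the vectors $Y_0,Y_1,Z_1$ are independent and $\|Z_0-Z_1\|_\infty\le1/L$.*

*(ii) For every $\pi\in\Pi(\gamma_d,\bar\nu)$, every $n$ and every finite $K$,*

$$\mathfrak R_{n,K}(\pi)^{1/2}\ge\Delta_{(NK)^C}(\nu)-\frac1N.\tag{5}$$

*Proof sketch.* Each wire gets a register of $m$ padding coordinates. During the $j$th short time window, the phases $\lambda Z_t$ in register $j$ acquire a small bias with sign $g_j$. The parent registers are already biased, so a degree-five trigonometric polynomial predicts the required mean velocity. We choose it to be flat at the Boolean values, which makes its error of order $1/m$ rather than $1/\sqrt m$. The Euclidean error over all $Nm$ coordinates is then small. A dimension-free inequality transfers this accuracy from the training law to the sampler, with no exponential loss in circuit depth. The data coordinates then move to the output held in the registers. For (ii), the trained sampler is itself a small circuit. Appendices B–E give the proof. □

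**Corollary 2 (The attainable targets).** *For laws $\nu_k$ on $[-1,1]^k$, the following are equivalent, with $\varepsilon$ ranging over $(0,1)$.*

*(a) $\Delta_N(\nu_k)\le\varepsilon$ for some $N\le\mathrm{poly}(k/\varepsilon)$.*

*(b) The protocol of Section 2 has risk at most $\varepsilon^2$ for some coupling and some $N,n,K\le\mathrm{poly}(k/\varepsilon)$ with $N\ge\max(k,N_0)$.*

*Proof.* Since $\Delta_N$ is nonincreasing, (a) gives $\Delta_N(\nu_k)=O(kN^{-a})$ for some $a>0$. Then (4) gives (b). Conversely, if (b) holds, the simulation proving (5) can be run to accuracy $\varepsilon$ at polynomial cost (Appendix E.4). This gives (a). □

Let $\pi_0$ be the coupling that pairs the data independently and leaves the padding still. The last sentence of (i) says that $\pi_\star$ arises from $\pi_0$ by moving each source padding coordinate by at most $1/L$. The whole circuit is carried by that perturbation.

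## 4 STRAIGHT PATHS CAN CARRY A COMPUTATION

### 4.1 Scheduling a bias with constant velocities

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with densities taken relative to the uniform law.

**Lemma 3 (Lines with a prescribed bias).** *Let $a(t)=\sum_{l\ge1}a_l\sin(\pi lt)$ with $\sum_l l^2|a_l|\le1/3$. There is a random pair $(\vartheta,u)\in\mathbb T\times\mathbb R$, equal in law to $(-\vartheta,-u)$, with $\mathbb Eu^2\le10$, such that $\vartheta_t=\vartheta+tu$ has density*

$$\sum_{j\in\mathbb Z}a(t)^{|j|}e^{\mathrm ij\theta}=\frac{1-a(t)^2}{1-2a(t)\cos\theta+a(t)^2}\in[\tfrac12,2],$$

*and*

$$\mathbb E[u\mid\vartheta_t]=-\frac{2a'(t)}{1-a(t)^2}\sin\vartheta_t.\tag{6}$$

*In particular, $\vartheta_0$ and $\vartheta_1$ are uniform, and $\mathbb E\cos\vartheta_t=a(t)$.*

*Proof.* With probability $3|a_l|$, let $(\psi,w)=\pm(-\mathrm{sign}(a_l)\pi/2,\ \pi l)$. With the remaining probability, let $(\psi,w)=\pm(\pi/2,0)$. The sign $\pm$ is fair in both cases. Then $\mathbb Ee^{\mathrm i(\psi+tw)}=3a(t)$ and $\mathbb Ew^2\le\pi^2$.

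Draw $J\ge1$ with $\Pr(J=j)=2\cdot3^{-j}$, and then $J$ independent copies $(\psi_r,w_r)$. Let $u$ be the average of the $w_r$. Give $\vartheta$ the conditional density $1+\cos(J\theta-\sum_r\psi_r)$. Symmetry is immediate, and Jensen's inequality bounds $\mathbb Eu^2$. For $j\ge1$, only $J=j$ contributes to the $j$th Fourier coefficient, so

$$\mathbb Ee^{\mathrm ij\vartheta_t}=2\cdot3^{-j}\cdot\tfrac12\,(3a(t))^j=a(t)^j.$$

Differentiating gives $\mathbb E[ue^{\mathrm ij\vartheta_t}]=-\mathrm ia'a^{j-1}$. Also $\mathbb E[\sin\vartheta_t\,e^{\mathrm ij\vartheta_t}]=(a^{j+1}-a^{j-1})/(2\mathrm i)$. Both sides of (6) have mean zero, so all their Fourier coefficients agree. □

**Lemma 4 (Lifting to exact Gaussian marginals).** *Let $(\vartheta,u)\in\mathbb T\times\mathbb R$ and let $\omega$ be discrete. Suppose that $(\vartheta,u,\omega)$ and $(-\vartheta,-u,\omega)$ have the same law, $\mathbb Eu^2\le10$, $\vartheta$ is uniform, and $\vartheta+u$ is uniform and independent of $\omega$. Let $\Lambda\in\{\lambda/L,\lambda\}$. With additional independent randomness, one can construct scalars $Z_0,Z_1$ such that:*

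*(a) Both are standard Gaussian, and $Z_1$ is independent of $\omega$.*

*(b) $|Z_1-Z_0|\le\min(|u|/\Lambda,\,1/L)$.*

*(c) Off an exceptional event of probability $O(1/L)$, we have $\Lambda Z_0\equiv\vartheta \pmod{2\pi}$ and $\Lambda(Z_1-Z_0)=u$.*

*(d) The added randomness determines a standard Gaussian $\bar Z$ with $|Z_t-\bar Z|\le1/L$. If $\Lambda=\lambda$, it also determines a fair sign $\bar h$, independent of $\bar Z$, with $h(Z_t)=\bar h$ for all $t$ off the exceptional event.*

Appendix B proves this by reflecting the motion inside cells of length $1/L$.

### 4.2 The coupling

Fix a circuit attaining (1). Split the padding into $N$ seed coordinates and $N$ registers $R_1,\dots,R_N$ of size $m$. Put $\tau=N^{-2}$. Fix a smooth nondecreasing $\sigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and let

$$\chi_j(t)=\sigma(t/\tau-j+1)\,\sigma\big((1-t)/\tau\big).$$

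This function rises during the window $[(j-1)\tau,j\tau]$, equals one on $[j\tau,1-\tau]$, and is flat at $0$ and $1$. Four integrations by parts bound its $l$th sine coefficient by $O(\tau^{-4}l^{-4})$. Hence $\pm\alpha\chi_j$ satisfies the hypothesis of Lemma 3 for $\alpha=\alpha_0N^{-8}$, where $\alpha_0>0$ is a small absolute constant.

**Seeds.** Independently for each $j\le N$, draw $\varphi$ uniform on $\mathbb T$, a fair coin $s\in\{0,1\}$, and $\iota$ uniform on $[-\pi,\pi]$. Let $\varphi^\circ$ be the zero of the cosine nearest to $\varphi$, and put

$$\omega_j=\mathrm{sign}\cos\varphi,\qquad u=2s(\varphi^\circ-\varphi)\in[-\pi,\pi].$$

The point either stays still or moves to its mirror image across $\varphi^\circ$. Thus $\varphi+u$ is uniform and independent of $\omega_j$, and $\mathbb E[u\mid\omega_j,s]=0$. The sign of $\cos(\varphi+tu)$ is $\omega_j$ for $t<1/2$ and $(-1)^s\omega_j$ for $t>1/2$. Obtain seed coordinate $j$ by lifting $(\varphi+\iota/L,u,\omega_j)$ with $\Lambda=\lambda/L$.

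**Registers.** Evaluate the circuit, with $g_j=\omega_j$ on input wires. Given $\omega$, generate the coordinates of $R_j$ independently: apply Lemma 3 with $a=\alpha g_j\chi_j$, and lift with $\Lambda=\lambda$. For $i\in R_j$, the mean phase velocity (6) is

$$u_i^*(\omega,\theta,t)=-g_j\kappa_j(t)\sin\theta_i,\qquad \kappa_j=\frac{2\alpha\chi_j'}{1-\alpha^2\chi_j^2}.\tag{7}$$

The hypothesis of Lemma 3 gives $|\kappa_j|\le3$ and an absolute bound on $|\kappa_j'|$.

**Data.** Draw $Y_1\sim\nu$ given $Hg$ from a $W_2$-optimal plan. Draw $Y_0\sim\gamma_k$ independently of everything else.

This defines $\pi_\star$. The source seeds are independent standard Gaussians, and the source registers are standard Gaussian given the seeds. Hence $X_0\sim\gamma_d$. Given $(\omega,Y_0,Y_1)$, the coordinates of $Z_1$ are independent standard Gaussians. Hence $X_1\sim\bar\nu$. Together with Lemma 4(b), this also proves the last sentence of Theorem 1(i).

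### 4.3 Training accuracy controls nearby trajectories

The sampler does not follow the training law exactly. The next bound controls every small displacement at once. A trigonometric polynomial has degree at most five if its frequencies satisfy $\|q\|_1\le5$.

**Lemma 5 (Dimension-free envelope).** *Let $\Theta$ have independent coordinates on $\mathbb T$, with densities in $[1/2,2]$. Every real trigonometric polynomial $f$ of degree at most five satisfies*

$$\Big\|\sup_{|\eta|\le1}|f(\Theta+\eta)|\Big\|_{L^2}\le e^{23}\,\|f(\Theta)\|_{L^2}.$$

The proof is in Appendix D.1.

## 5 SYMMETRIC AND DATA-COMPUTED COUPLINGS ARE NOT UNIVERSAL

Let $\xi\in\{\pm1\}^k$ act on $\mathbb R^d$ by changing the signs of the data coordinates. For a subgroup $\mathcal C\subseteq\{\pm1\}^k$, call a coupling *$\mathcal C$-symmetric* if $(\xi X_0,\xi X_1)$ has the law of $(X_0,X_1)$ for every $\xi\in\mathcal C$. When $\nu$ is uniform on $\mathcal C$, the independent coupling and $\pi_0$ are symmetric. The quadratic and entropic transport plans are symmetric because they are unique. So is the expected minibatch transport plan with fresh batches and uniform tie-breaking.

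Call a model *$r$-local* if each velocity component ranges over one finite-dimensional space $\mathcal F$ of measurable functions of $(y,z,t)$ with these properties:

- $\mathcal F$ is spanned by functions that each involve at most $r$ coordinates of $y$, and any number of coordinates of $z$.
- $\mathcal F$ is closed under sign changes of $y$ and has a Euclidean norm that they preserve.
- Its members are Lipschitz in $(y,z)$ and bounded at the origin, uniformly in $t$.

The *population fit* is the least-norm minimizer of $\mathcal L_\pi$. The model of Section 2 is 5-local.

**Theorem 6 (Failure of every symmetric coupling).** *For every even $k\ge60$, there is a subgroup $\mathcal C\subseteq\{\pm1\}^k$ whose uniform law $\nu$ has $\Delta_{k^2}(\nu)=0$ and the following property. For every $d\ge k$, every $\mathcal C$-symmetric coupling, every $r$-local model with $r+1\le k/10$, and every $K\in\mathbb N\cup\{\infty\}$, the population fit generates a law with*

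$$W_2^2(\widehat\nu,\bar\nu)\ge k/20.$$

*For the model of Section 2, this also holds with both clipping operations.*

*Proof sketch.* Choose a code whose dual distance exceeds $k/10$. A local field that commutes with this code must commute with all sign changes. Its output then has uniform signs, which are usually far from every codeword. See Appendix F.1. □

Take $N=k^2$ with $k$ large. With the same endpoints, features and sampler, optimal transport has population risk at least $k/20$, while $\pi_\star$ has risk $O(k^{-3}\log^2k)$ from polynomially many samples. The coupling $\pi_0$ fails too, although it is within $1/L$ of $\pi_\star$ in every coordinate.

The designer's access to the circuit is essential. The next statement is the argument of Kearns et al. (1994), written for $W_2$.

**Proposition 7 (Samples and queries do not suffice).** *Let $F:\{\pm1\}^\ell\to\{\pm1\}^\ell$ range over a pseudorandom function family, and let $\nu_F$ be the law of $(w,F(w))$ for uniform $w$. No polynomial-time algorithm with query access to $F$ outputs a sampling circuit with expected squared $W_2$ error at most $1/2$ for all keys and all large $\ell$.*

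These laws have exact polynomial-size circuits, so Theorem 1 applies to them. The proposition rules out a polynomial-time pipeline that builds its coupling from samples, or from input–output pairs of the generator.

## 6 LIMITATIONS AND CONCLUSION

The upper bound uses polynomially many padding coordinates, a specific high-frequency dictionary, and fresh training pairs. Its exponents are far too large for practice. We prove nothing comparable for unpadded data or for neural networks trained by gradient descent. The guarantee is in $W_2$, not total variation. The converse concerns finite Euler budgets, and Theorem 6 concerns population fits. As in Anonymous (2026), the oracle may use full knowledge of the target.

For this learner, the question of what coupling design can achieve has an answer up to polynomial factors. A single convex regression on straight paths can be taught any efficient sampler on a cube, with both endpoint laws held exactly. The information that does this can be almost invisible to transport cost, and it may have to break the symmetries of the data.

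## REPRODUCIBILITY STATEMENT

No claim depends on an experiment. Section 4 and the appendices contain the full construction and proofs.

## AI USE STATEMENT

An AI system developed the results and wrote this text. The proofs have not been formally verified or independently refereed.

## A CONVENTIONS AND PROOF DEPENDENCIES

Below, $C$ is an absolute constant that may change between occurrences, including in the expression $d^C$. It does not depend on $c$, except in Appendix E.4. We choose $c$ large and then $N_0$ large. Since $d\le N^{52}$, this makes $L$, $n$ and $K$ exceed any fixed power of $d$. We write $\|\cdot\|_b$ for the $L^2$ norm conditional on $t\in I_b$, and $t_b$ for the left endpoint of $I_b$. The point $1/2$ and all multiples of $\tau$ are bin endpoints.

We use the Hoeffding (1948) decomposition. A square-integrable function of independent variables is an orthogonal sum $f=\sum_Sf_S$, where $f_S$ depends only on the variables in $S$, and

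$$\sum_i\mathbb E\,\mathrm{Var}_if=\sum_S|S|\,\mathbb Ef_S^2.$$

Here $\mathrm{Var}_i$ is the variance in variable $i$ alone. If $f$ is a sum of functions of at most five variables each, then $f_S=0$ for $|S|>5$.

Appendix B completes the construction. Appendix C replaces training by an ideal population regression, and Appendix D bounds that regression's errors. Appendix E analyzes the sampler. Appendix F is independent of these.

## B PROOF OF THE GAUSSIAN LIFT

Draw $\bar Z\sim\gamma_1$, and let $Q=[q/L,(q+1)/L)$, $q\in\mathbb Z$, be its cell. Write

$$\gamma_1(\cdot\mid Q)=(1-\delta_Q)\,\mathrm{Unif}(Q)+\delta_Q\,\rho_Q$$

with $\rho_Q$ a probability law on $Q$ and $\delta_Q$ minimal. Summing the oscillation of the Gaussian density over the cells gives $\mathbb E\delta_Q\le1/L$.

The cell consists of $\Lambda/(2\pi L)\in\{L,L^2\}$ periods of length $2\pi/\Lambda$, and both its ends have phase zero. Choose one period uniformly. With probability $\delta_Q$, set $Z_0=Z_1\sim\rho_Q$. Otherwise let $Z_0$ be the point of the chosen period with phase $\vartheta$. Let $Z_1$ be the point reached by travelling the signed distance $u/\Lambda$ from $Z_0$, with reflection at the ends of $Q$. This gives (b) and the first part of (d).

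For (a), it suffices to show that in the second case $Z_0$ is uniform on $Q$, and $Z_1$ is uniform on $Q$ given $\omega$. The first claim holds because $\vartheta$ is uniform.

For the second, put the origin at the left end of $Q$. View $Q$ as the quotient of a circle of length $2/L$ by $z\mapsto-z$. Multiply the starting point and the velocity by an independent fair sign $\epsilon$, which leaves the folded motion unchanged. By symmetry, $(\epsilon\vartheta,\epsilon u,\omega)$ is independent of $\epsilon$. Given this triple, the unfolded starting point is therefore uniform among the points of the circle with phase $\epsilon\vartheta$. The unfolded endpoint is then uniform among those with phase $\epsilon(\vartheta+u)$. That phase is uniform given $\omega$, so the endpoint is uniform on the circle. Folding proves the claim.

A reflection requires $Z_0$ to lie within $|u|/\Lambda$ of an end of $Q$. Given $(\vartheta,u)$, this has probability at most $C(1+|u|)/L$. Together with $\mathbb E\delta_Q\le1/L$, this proves (c).

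Finally, let $\Lambda=\lambda$. Since $4$ divides $L$, the sign of $\cos(2\pi L^2z)$ is constant on each period of length $2\pi/\lambda$, and it is positive on half of them. Let $\bar h$ be its value on the chosen period. This sign is fair given $\bar Z$. The phase $2\pi L^2Z_t$ moves by at most $|u|/L$. So in the second case $h(Z_t)=\bar h$ for all $t$, unless that phase starts within $(2+|u|)/L$ of a zero of the cosine. This has probability at most $C/L$, and we add it to the exceptional event. □

## C REDUCTION TO AN IDEAL REGRESSION

The features see coordinate $i$ through its *value* $x_i$, its *sign* $h(x_i)$ and its *phase* $\lambda x_i$. We multiply each label $U_i$ by the scale in the table below, which only rescales one row of the least-squares solution. The *ideal law* replaces these quantities as follows.

| Coordinate | Value | Sign | Phase | Scaled label | Scale |
|---|---|---|---|---|---|
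| data $i$ | $Y_{t,i}$ | $*$ | $*$ | $Y_{1,i}-Y_{0,i}$ | $1$ |
| seed $j$ | $*$ | $\omega_j$ if $t<1/2$, otherwise $*$ | $*$ | its $u$ | $\lambda/L$ |
| register coordinate | $*$ | $*$ | its $\vartheta_t$ | its $u$ | $\lambda$ |

A star denotes a *nuisance* variable: a standard Gaussian value, a fair sign, or a uniform phase. Given $t$, the nuisance variables are mutually independent. They are also independent of $\omega$, $Y_0$, $Y_1$ and all register pairs $(\vartheta,u)$.

For a seed, we realize the late sign as $(-1)^s\omega_j$ and the phase as $L(\varphi+tu)+\iota$. Because of $\iota$, this phase is independent of $(\varphi,s)$. Hence each seed label has mean zero given $t$ and all the ideal features. Write $\theta\in\mathbb T^{Nm}$ for the vector of register phases.

**Lemma 8 (Ideal regression).** *(a) In each bin, the ideal Gram matrix is at least $d^{-C}I$. Thus the ideal least-squares rows $\bar f_i$ are unique, with coefficients at most $d^C$ in absolute value.*

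*(b) The seed rows vanish. Every other row has the form $\bar f_i=\langle\beta_i,y\rangle+P_i(\omega,\theta)$, where $P_i$ has degree at most five in $\theta$.*

*(c) For $n\ge N^c$, there is a training event $\mathcal E$ of probability at least $1-d^{-4}$ on which, in every bin, every scaled trained row is within $d^{-4}$ of the ideal row in coefficient $\ell^1$ norm.*

*Proof.* (a) Write a combination of features as $f=\langle\beta,\text{values}\rangle+P(\text{signs},\text{phases})$. Condition on everything except $Y_0$ and the Gaussian nuisance values. This gives

$$\|f\|_b^2\ge\mathbb E[(1-t)^2\mid t\in I_b]\,|\beta|^2\ge\frac{|\beta|^2}{3B^2}.$$

Each value has second moment at most one, so $\|P\|_b\le3B\sqrt d\,\|f\|_b$.

Now condition on $t$, $\omega$ and all signs. The phases are independent, with densities at least $1/2$. The Hoeffding decomposition of $P$ has at most $(d+1)^5$ terms. For each term, the second moment under uniform phases is at most $2^5$ times the conditional second moment. By Cauchy–Schwarz and orthogonality, the same holds for $P$ with the factor $2^5(d+1)^5$.

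At each $t$ the signs are independent and fair. Under fair signs and uniform phases, the features (3) are orthogonal with squared norm at least $1/2$. Averaging shows that the coefficient vector of $f$ has norm at most $d^C\|f\|_b$. The bound on the rows follows because the scaled labels have bounded second moments.

(b) The seed labels are orthogonal to all features. For any other row, average out the nuisance variables. This maps each feature to itself or to zero, and does not increase the loss. By uniqueness, the row involves no nuisance variable.

(c) We first couple the true and ideal laws, with the same $t$, so that all features and scaled labels differ by at most $L^{-1/2}$ off an event of probability $CdL^{-1/2}$. Discard the times within $L^{-1/2}$ of $1/2$ or $1$, and all exceptional events of Lemma 4. That lemma then handles the registers, and the values, phases and labels of the seeds.

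For the seed signs, the distance from $\varphi+tu$ to the zeros of the cosine is $|1-2st|\,|\varphi-\varphi^\circ|$. It exceeds $2\pi/L$ except with probability $CL^{-1/2}$. When it does, $h$ equals the ideal sign.

Given $t$ and $Y_1$, a data coordinate is Gaussian with standard deviation $1-t\ge L^{-1/2}$. By the cell decomposition of Appendix B, it equals a uniform point of its cell except with probability $L^{-1/2}$. Take the ideal sign and phase from that uniform point. They are independent because $4$ divides $L$, and the sign equals $h$ except with probability $1/L$. Take the ideal value to be an independent redraw from the Gaussian law conditioned on the cell, and solve for the corresponding ideal $Y_0$. The value changes by at most $1/L$, and the label by at most $1/(L(1-t))\le L^{-1/2}$. This completes the coupling.

Under both laws, the product of a feature with a feature or a scaled label has second moment at most $C$. For padding labels this uses Lemma 4(b), the independence of $\bar Z$, and $\mathbb E[u^2\mid\omega]\le10$. Normalize the empirical normal equations of each bin by $B/n$. By Cauchy–Schwarz, their expected absolute difference from the ideal normal equations, summed over all entries and bins, is at most

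$$d^C\big(L^{-1/4}+n^{-1/2}\big).$$

Markov's inequality gives a bound of the same form with probability at least $1-d^{-4}$. By (a) and the identity $\widehat G^{-1}-G^{-1}=\widehat G^{-1}(G-\widehat G)G^{-1}$, solving the equations costs another factor $d^C$. For large $c$ the resulting error is below $d^{-4}$. The coefficients are then smaller than $L$, so their clipping is inactive. □

## D WHAT LEAST SQUARES LEARNS

### D.1 Proof of Lemma 5

Let $p$ be a univariate trigonometric polynomial of degree at most five. Parseval's identity and the density bounds give

$$\mathbb Ep'(\Theta_i)^2\le2\cdot25\,\mathrm{Var}_{\rm unif}(p)\le100\,\mathrm{Var}\,p(\Theta_i).$$

The Hoeffding decomposition then yields

$$\mathbb E|\nabla f|^2\le100\sum_i\mathbb E\,\mathrm{Var}_if\le500\,\mathbb Ef^2.$$

Every partial derivative again has degree at most five. By induction, $\mathbb E\|\nabla^jf\|_{\rm HS}^2\le500^j\,\mathbb Ef^2$. Taylor's series gives

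$$\sup_{|\eta|\le1}|f(\Theta+\eta)|\le\sum_{j\ge0}\frac{\|\nabla^jf(\Theta)\|_{\rm HS}}{j!}.$$

Take $L^2$ norms and use $\sqrt{500}<23$. □

### D.2 The register rows

Work under the ideal law, and define the readouts

$$r_j=\frac1{\alpha m}\sum_{i\in R_j}\cos\theta_i .$$

Given $\omega$ and $t\in[j\tau,1-\tau]$, the cosines are independent with mean $\alpha g_j$. Hoeffding's inequality gives

$$\|r_j-g_j\|_{L^8}\le\frac{C}{\alpha\sqrt m}.\tag{8}$$

Fix $i\in R_j$ and a bin inside $[0,1-\tau]$. The conditional mean of the label, given $t$, $\omega$ and all features, is the function $u_i^*$ in (7). So $\bar f_i$ is the combination of features closest to $u_i^*$ in $\|\cdot\|_b$. Outside the $j$th window, $u_i^*=0$ and hence $\bar f_i=0$.

Inside that window, compare with $-\tilde g_j\kappa_j(t_b)\sin\theta_i$, where $\tilde g_j$ is defined as follows. For an input wire, let $\tilde g_j=\omega_j$. This is a sign feature, because the window ends before time $1/2$. For a gate with parents $p,q<j$, write $g_j=F_0+F_1g_p+F_2g_q+F_3g_pg_q$ with $|F_l|\le1$, and put

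$$\tilde g_j=F_0+F_1\frac{r_p(3-r_p^2)}2+F_2\frac{r_q(3-r_q^2)}2+F_3\frac{r_pr_q(4-r_p^2-r_q^2)}2 .$$

This quartic agrees with the gate on $\{\pm1\}^2$, and its gradient vanishes at those four points. Thus $|\tilde g_j-g_j|\le C(\delta^2+\delta^4)$, where $\delta=|r_p-g_p|+|r_q-g_q|$. The bound (8) applies to both parents throughout the window. The comparison function has degree at most five, so it lies in the model. Therefore

$$\|\bar f_i-u_i^*\|_b\le\frac C{\alpha^2m}+\frac CB\le\frac{CN^{16}}m .$$

The vector $Y_0$ enters $\bar f_i-u_i^*$ only through the independent centered term $(1-t)\langle\beta_i,Y_0\rangle$. Since $1-t\ge N^{-2}$ and $\mathbb E|Y_t|^2\le k\le N$, we obtain

$$|\beta_i|\le\frac{CN^{18}}m,\qquad\|P_i-u_i^*\|_b\le\frac{CN^{19}}m .\tag{9}$$

### D.3 The data rows

Put $\varepsilon=\Delta_N(\nu)+1/N$. Write the data rows together as $\Gamma_by+Q_b(\omega,\theta)$, and define

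$$\rho_t(\theta)=\Gamma_bY_t+Q_b(\omega,\theta)-(Y_1-Y_0).$$

Let $e(t)$ be the $L^2$ norm of this residual under the ideal law at time $t$.

On a bin inside $[1/N,1-\tau]$, compare with $(Hr-y)/(1-t_b)$, where $r=(r_1,\dots,r_N)$. Its residual is

$$\frac{H(r-g)+(Hg-Y_1)+(t_b-t)(Y_1-Y_0)}{1-t_b}.$$

By (8), the numerator has $L^2$ norm at most $C\sqrt k/(\alpha\sqrt m)+\Delta_N(\nu)+\sqrt{2k}/B\le\varepsilon$. Hence, on these bins,

$$\Big(B\int_{I_b}e(t)^2\,\mathrm dt\Big)^{1/2}\le\frac{\varepsilon}{1-t_b}.\tag{10}$$

The coefficient of the independent Gaussian $Y_0$ in $\rho_t$ is $M_t=I+(1-t)\Gamma_b$. Therefore

$$\Gamma_b=\frac{M_t-I}{1-t},\qquad\|M_t\|_{\rm op}\le\|M_t\|_{\rm HS}\le e(t).\tag{11}$$

## E PROOF OF THE UNIVERSALITY THEOREM

Velocity clipping gives $W_2^2(\widehat\nu,\bar\nu)\le CdA^2$ for every training set. The complement of $\mathcal E$ thus contributes at most $CA^2d^{-3}$ to the risk, which (4) allows.

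Fix a training set in $\mathcal E$. Draw a fresh pair $(X_0,X_1)\sim\pi_\star$, together with its latent variables. Let $\widehat X_t=(\widehat Y_t,\widehat Z_t)$ be the sampler started at $X_0$, interpolated linearly when $K<\infty$. It suffices to bound $\|\widehat X_1-X_1\|_{L^2}$.

### E.1 The padding and the seeds

We always have $\|\widehat X_t\|_\infty\le\|X_0\|_\infty+A$. By Lemma 8, every padding speed is at most $d^C(\|X_0\|_\infty+A)/L^2$. Since also $\|Z_1-Z_0\|_\infty\le1/L$,

$$\|\widehat Z_1-Z_1\|_{L^2}\le1/N.\tag{12}$$

Let $\mathcal G_1$ be the event on which:

- $\|X_0\|_\infty\le A-1$;
- no exceptional event of Lemma 4 occurs;
- every seed has $|\varphi-\varphi^\circ|\ge N^{-6}$.

A union bound gives

$$\Pr(\mathcal G_1^c)\le2d\exp\big(-(A-1)^2/2\big)+Cd/L+N^{-5}\le N^{-4}.$$

On $\mathcal G_1$, all features along the trajectory are bounded by $2A$, and no padding velocity is clipped. Each scaled trained row differs from its ideal row by at most $2Ad^{-4}$ there. The ideal seed rows vanish, so the phase $2\pi L^2\widehat Z_t$ of each seed moves by at most $2Ad^{-4}$. Its sign feature therefore equals $\omega_j$ at all times.

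Let $\widehat\theta_t$ be $\lambda$ times the register coordinates of the sampler. On $\mathcal G_1$ we have shown that

$$\begin{aligned}\dot{\widehat\theta}_{t,i}&=\langle\beta_i,\widehat Y_t\rangle+P_i(\omega,\widehat\theta_t)+\zeta_{t,i},\\ \dot{\widehat Y}_t&=\mathrm{clip}_{[-A,A]}\big(\Gamma_b\widehat Y_t+Q_b(\omega,\widehat\theta_t)\big)+\zeta_t',\end{aligned}\tag{13}$$

where $\zeta,\zeta'$ collect the estimation and Euler errors. Estimation contributes at most $2Ad^{-4}$ per coordinate. The ideal rows have size and Lipschitz constant at most $d^C$ in $(y,\theta)$ along the trajectory, and at most $B$ Euler steps cross a bin boundary. So Euler's method contributes at most $d^C/K$ after integration. Thus

$$\int_0^1(|\zeta_t|+|\zeta_t'|)\,\mathrm dt\le1/d.$$

### E.2 The registers run the circuit

Let $\theta_t^*$ solve $\dot\theta^*=u^*(\omega,\theta^*,t)$, started from the latent register phases $\vartheta$. Given $\omega$, the law of each $\vartheta_t$ solves the continuity equation for this smooth field, by (6). That equation has a unique solution. Hence $(\omega,Y_0,Y_1,\theta_t^*)$ has the ideal law at every time $t$. On $\mathcal G_1$ we also have $\widehat\theta_0\equiv\theta_0^*$.

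Define

$$E(t)^2=\sum_i\ \sup_{|\eta|\le1}\big|(P_i-u_i^*)(\omega,\theta_t^*+\eta,t)\big|^2,$$

where the sum runs over the $Nm$ register coordinates. Apply Lemma 5 given $(t,\omega)$, and then (9). This yields

$$\mathbb E\int_0^{1-\tau}E(t)\,\mathrm dt\le C\sqrt{Nm}\,\frac{N^{19}}m\le CN^{-5}.$$

Let $\mathcal G$ be the part of $\mathcal G_1$ on which this integral is at most $1/50$. Markov's inequality gives $\Pr(\mathcal G^c)\le CN^{-4}$.

On $\mathcal G$, let $\eta_t=\widehat\theta_t-\theta_t^*$, lifted continuously with $\eta_0=0$. By (9) and $|\widehat Y_t|\le2A\sqrt k$, the vector of terms $\langle\beta_i,\widehat Y_t\rangle$ has norm at most $CN^{-5}$. For fixed $\omega$, the field $u^*$ is 3-Lipschitz. So, while $|\eta_t|\le1$ and $t\le1-\tau$,

$$|\dot\eta_t|\le3|\eta_t|+E(t)+CN^{-5}+|\zeta_t|.$$

Gronwall's inequality bounds $|\eta_t|$ by $\exp(3)\,(1/50+CN^{-5}+1/d)<1/2$. By continuity, $|\eta_t|$ never reaches one. Therefore

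$$|\widehat\theta_t-\theta_t^*|\le1\qquad\text{on }\mathcal G,\text{ for all }t\le1-\tau.\tag{14}$$

### E.3 The data coordinates reach the output

Let $D_t=\widehat Y_t-Y_t$. We always have $|D_1|\le|Y_0|+(A+1)\sqrt k$, so $\|D_1\|_{L^4}\le CA\sqrt k$. With (12), this proves (4) when $\varepsilon\ge1/4$. By Hölder's inequality it also gives

$$\|D_1\mathbf 1_{\mathcal G^c}\|_{L^2}\le CA\sqrt k/N.\tag{15}$$

Assume $\varepsilon<1/4$. Let $t_-=1/N$, and let $t_+$ be the last bin endpoint not exceeding $1-\varepsilon$. Then $t_+\le1-\tau$ and $1-t_+\le2\varepsilon$. On each bin between $t_-$ and $t_+$, the quantity $1-t$ varies by a factor of at most two. So (10) gives

$$\int_{t_-}^{t_+}e(t)\,\mathrm dt\le\varepsilon\log N,\qquad\int_{t_-}^{t_+}\frac{e(t)}{1-t}\,\mathrm dt\le2.\tag{16}$$

Put $\rho_t^\sharp=\sup_{|\eta|\le1}|\rho_t(\theta_t^*+\eta)|$. Apply Lemma 5 to each component, given $(\omega,Y_0,Y_1)$. This gives $\|\rho_t^\sharp\|_{L^2}\le Ce(t)$.

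On $\mathcal G$, the vector $Y_1-Y_0$ lies in $[-A,A]^k$. Clipping therefore multiplies each coordinate of the velocity error by a number in $[0,1]$. By (11) and (13),

$$\dot D_t=T_t\Big(\frac{M_t-I}{1-t}D_t+\rho_t(\widehat\theta_t)\Big)+\zeta_t'$$

for a diagonal matrix $0\preceq T_t\preceq I$. Since $\langle D_t,T_tD_t\rangle\ge0$, the bounds (11) and (14) give

$$\frac{\mathrm d}{\mathrm dt}|D_t|\le\frac{e(t)}{1-t}|D_t|+\rho_t^\sharp+|\zeta_t'|\qquad\text{for a.e. }t\in[t_-,t_+].$$

Outside this interval, use $|\dot D_t|\le2A\sqrt k$. Gronwall's inequality and (16) yield

$$\|D_1\mathbf 1_{\mathcal G}\|_{L^2}\le\exp(2)\Big(\frac{2A\sqrt k}N+C\varepsilon\log N+\frac1d\Big)+4A\sqrt k\,\varepsilon\le C\sqrt k\,\varepsilon\log N.$$

Together with (12) and (15), this proves Theorem 1(i). □

### E.4 The converse

Fix any coupling, any training set and a finite $K$. The coefficients are bounded by $L$, so the clipped field is $N^C$-Lipschitz. The Euler iteration therefore amplifies perturbations by at most $\exp(N^C)$.

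Let $\delta\in(0,1)$. Round the coefficients and run the iteration in fixed-point arithmetic with $\mathrm{poly}(N,K,\log(1/\delta))$ bits. Generate the initial Gaussians from fair signs by the Box–Muller formula. Project the final data block onto $[-1,1]^k$, and output its signed binary expansion. Arithmetic and the elementary functions involved have circuits of size polynomial in the precision.

With enough bits, this output is within $\delta/2$ of the exact projected output, off an event of probability $\delta^2/(16k)$. On that event the error is at most $2\sqrt k$. The $L^2$ error is therefore at most $\delta$. Dropping the padding and projecting onto the cube cannot increase the $W_2$ error. Hence

$$\Delta_{\mathrm{poly}(N,K,\log(1/\delta))}(\nu)\le W_2(\widehat\nu,\bar\nu)+\delta$$

for every training set. Taking $\delta=1/N$ and averaging proves (5). □

## F PROOFS OF THE LOWER BOUNDS

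### F.1 Proof of Theorem 6

We use the Gilbert–Varshamov argument. There are at most $2^{0.47k}$ subsets of $\{1,\dots,k\}$ of size at most $k/10$. Let $\mathcal C$ be generated by $k/2$ independent uniform sign vectors. For nonempty $S$, the character $\xi\mapsto\prod_{i\in S}\xi_i$ is trivial on $\mathcal C$ with probability $2^{-k/2}$. So we can fix $\mathcal C$, of size at most $2^{k/2}$, on which every character with $1\le|S|\le k/10$ is nontrivial. Each coordinate of a uniform codeword is a product of some of $k/2$ fair signs. Hence $k^2$ wires sample $\nu$ exactly.

Define $(T_\xi v)(x,t)=\xi\,v(\xi x,t)$. For $\xi\in\mathcal C$, this map preserves the model, its norm and the population loss. The least-norm minimizer $v$ is unique, so $T_\xi v=v$ for all $\xi\in\mathcal C$.

Fix $x$, $t$ and a component $i$, and consider the function $\xi\mapsto(T_\xi v)_i(x,t)$ on all of $\{\pm1\}^k$. It is a sum of functions of at most $r+1$ coordinates, so its Walsh degree is at most $k/10$. It is also invariant under multiplication by $\mathcal C$, so its Walsh expansion contains only characters that are trivial on $\mathcal C$. It is therefore constant. Thus $T_\xi v=v$ for *every* sign vector $\xi$.

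Velocity clipping preserves this identity. So does coefficient clipping in Section 2, because sign changes act on those features by signed permutations. The source is invariant under all sign changes. Hence so is the generated law, for Euler steps and for exact integration.

Fix $y\in\mathbb R^k$ and draw $\xi$ uniformly. The vector $\xi\,\mathrm{sign}(y)$ is uniform, where $\mathrm{sign}(0)=1$. It lies within Hamming distance $k/10$ of $\mathcal C$ with probability at most

$$2^{k/2}\,2^{0.47k}\,2^{-k}\le1/2.$$

Each disagreement with a codeword adds at least one to the squared distance from $\xi y$ to that codeword. Averaging over the generated law gives

$$W_2^2(\widehat\nu,\bar\nu)\ge\mathbb E\,\mathrm{dist}(\widehat Y_1,\mathcal C)^2\ge k/20.\qquad\square$$

### F.2 Proof of Proposition 7

Pseudorandomness means that no polynomial-time oracle algorithm distinguishes $F$, under a random key, from a uniformly random function with non-negligible advantage.

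Suppose the learning algorithm exists. Run it, draw one output from its circuit, and round that output to signs $(w,w')$. Accept if $w$ was never queried and $w'=F(w)$.

A wrong sign costs at least one in squared distance. So the rounded law is within total variation distance $W_2^2$ of $\nu_F$. Under $\nu_F$, the first block has been queried with probability at most $\mathrm{poly}(\ell)\,2^{-\ell}$. The test therefore accepts the pseudorandom function with probability at least $1/2-o(1)$. It accepts a uniformly random function with probability at most $2^{-\ell}$, a contradiction. □
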